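# Stabilization of physical systems via saturated controllers with only one state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated passivity-based controllers that do not measure the passive output inject damping through a dynamic extension with one state per input. This paper determines how many states a time-invariant, plant-independent extension needs. We consider smooth cyclo-passive systems with $m\ge2$ inputs whose passive output is the derivative of a measured signal, under the usual energy-shaping and detectability conditions. A single saturated $C^\infty$ extension with *one* state asymptotically stabilizes all of them, globally if the shaped energy is radially unbounded. A locally Lipschitz variant also gives local exponential stability whenever the linearized plant satisfies the same conditions. More regular controllers need more states. For real-analytic controllers, the least order for global stabilization is $m$, and it is $m-1$ on the subclass of gravity-compensated fully actuated mechanical systems. A $C^1$ controller that exponentially stabilizes this whole subclass needs $m$ states. The lower bounds assume neither passivity nor saturation of the controller. Finally, for gravity-compensated rigid robotic arms, one state and finitely many hyperbolic tangents suffice.

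**Keywords.** Passivity-based control, damping injection, dynamic extension, input saturation, least-order controllers.

## 1 Introduction

Passivity-based control regulates a physical system by placing a minimum of its energy at the desired point and then dissipating the excess [2]. The second step feeds back the passive output, which is often the derivative of the available measurement. A robot, for instance, has position encoders, while its passive output is a velocity.

A dynamic extension removes the need for this derivative. Such controllers were introduced for manipulators in [3, 4], extended to Euler–Lagrange systems under a dissipation propagation condition in [5], and made saturated in [6]. Borja, Chan-Zheng, and Scherpen [1] gave a saturated design for input-affine cyclo-passive systems with an integrable passive output. Closely related plants are studied as counterclockwise or negative imaginary systems [7, 8]; see [9] for a recent survey of passivity-based designs.

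The model-free extensions in [1, 3, 4, 6] attach a filter to each of the $m$ channels. We ask whether this many states are necessary. It seems that they should be: an extension at rest imposes one constraint per state, so with fewer than $m$ states the plant could keep moving without dissipating energy. We show that this reasoning is correct for analytic controllers, off by one for analytic controllers of fully actuated mechanical systems, and false for $C^\infty$ controllers.

Table 1 gives the answer. The class $\mathcal P$ consists of the plants for which energy shaping and detectability hold globally. Its subclass $\mathcal M$ consists of the gravity-compensated fully actuated mechanical systems with arbitrary inertia. The last column adds local exponential stability for the nondegenerate plants, defined in Section 2, which include all of $\mathcal M$.

**Table 1.** Least order of one time-invariant controller that globally asymptotically stabilizes a whole class, for $m\geq2$.

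| Controller | Class $\mathcal P$ | Class $\mathcal M$ | Either class, with local exponential stability |
|---|---|---|---|
| Locally Lipschitz | $1$ | $1$ | $1$ |
| $C^\infty$ | $1$ | $1$ | $m$ |
| Real analytic | $m$ | $m-1$ | $m$ |

Two other lines of work are related to ours.

- (i) Natarajan and Weiss [10] find least-order controllers for local output regulation, and observe that a discontinuous feedback can beat their bound. There the order is dictated by an exosystem. Here it is dictated by damping injection, and a gap appears even between $C^\infty$ and analytic controllers.
- (ii) A generic scalar output observes a given system [11], and similar dimension counts handle finitely many unknown parameters [12]. We use this idea in Section 5.2. It does not cover the infinite-dimensional classes of Table 1.

The contributions are the following.

- **C1** We construct explicit saturated first-order extensions that depend only on $m$. They work under the conditions that [1] requires when the passive output *is* measured.
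- **C2** We prove the lower bounds of Table 1. In particular, the order $m$ used in [1] cannot be reduced on $\mathcal P$ by any analytic controller.
- **C3** We give an analytic saturated controller of order $m-1$ for $\mathcal M$.
- **C4** We show that one elementary first-order controller globally stabilizes all gravity-compensated rigid serial arms with $m$ joints.

Section 2 states the problem. Section 3 contains the first-order designs, and Section 4 the general lower bounds. Mechanical systems are treated in Section 5, followed by an example in Section 6 and conclusions in Section 7.

**Caveat:** *smooth* means $C^\infty$, and *analytic* means real analytic. Function arguments are dropped when no confusion can arise.

**Notation:** gradients are columns, and $\nabla\varphi$ is the transposed Jacobian of a mapping $\varphi$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced norm, and $I$ is the identity matrix.

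## 2 Preliminaries and problem setting

Let $\mathcal X\subseteq\mathbb R^n$ be open, and let the plant be

$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^m,\quad m\ge2, \tag{1}$$

with $f,g$ smooth and $\operatorname{rank}g=m$. The desired equilibrium is $x_*$.

**Assumption 1.** There are smooth maps $S:\mathcal X\to\mathbb R$ and $\gamma:\mathcal X\to\mathbb R^m$, with $\gamma(x_*)=0$, such that

$$\dot S\le u^\top\dot\gamma\quad\text{for all }(x,u). \tag{2}$$

The signal $\gamma$ is measured, while the passive output $y=\dot\gamma$ is not. We keep the energy-shaping step of [1]:

$$u=-\kappa-\nabla\Phi(\gamma)+v,\qquad \Phi(\gamma):=\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_i\gamma_i). \tag{3}$$

Here $-\kappa$ is the equilibrium input, and $\alpha_i,\beta_i>0$ are fixed. With $F:=f-g(\kappa+\nabla\Phi(\gamma))$ and $S_d:=S+\Phi(\gamma)+\kappa^\top\gamma$, we get

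$$\dot x=F(x)+g(x)v,\qquad \dot S_d\le v^\top\dot\gamma. \tag{4}$$

Conversely, undoing (3) with $\kappa=0$ turns any system (4) into a plant satisfying (2). We therefore identify a plant with its shaped form.

**Assumption 2.** The point $x_*$ is a strict local minimum of $S_d$. It has an open neighborhood $\Omega$ such that $x\equiv x_*$ is the only solution $x:\mathbb R\to\Omega$ of $\dot x=F(x)$ along which both $\gamma$ and $S_d$ are constant.

Both assumptions follow from the hypotheses under which [1, Proposition 2] proves asymptotic stability by feedback of $y$.

A plant is *nondegenerate* if $\nabla^2S_d(x_*)>0$ and its linearization at $x_*$ satisfies Assumption 2, with the quadratic part of $S_d$ as storage function. The linearization inherits the inequality in (4), as one sees by taking second-order terms.

The class $\mathcal P$ consists of the plants, of any dimension $n$, that satisfy Assumptions 1 and 2 with $\Omega=\mathcal X=\mathbb R^n$ and $S_d$ radially unbounded. By scaling, the linearization of a nondegenerate plant belongs to $\mathcal P$.

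The class $\mathcal M$ consists of the systems

$$\dot q=M^{-1}(q)p,\qquad \dot p=-\nabla_q\left(\tfrac12p^\top M^{-1}(q)p\right)+u,\qquad q,p\in\mathbb R^m, \tag{5}$$

with $M$ smooth and positive definite, $\gamma=q$, $x_*=0$, and $\kappa=0$. The potential forces have been compensated, as in [1, Proposition 5]. If $v=0$ and $q$ is constant, then $p=0$ and $\nabla\Phi(q)=0$, so $q=0$. The same holds for the linearization. Hence $\mathcal M\subset\mathcal P$, and every plant in $\mathcal M$ is nondegenerate.

**Definition 1.** A *controller of order $k$* is a system

$$\dot x_c=f_c(\gamma,x_c),\qquad v=v_c(\gamma,x_c),\qquad x_c\in\mathbb R^k, \tag{6}$$

where $f_c,v_c$ are locally Lipschitz and vanish at the origin. It is *universal* for a class if it makes $(x_*,0)$ globally asymptotically stable for every plant in the class. It is *exponentially universal* if this equilibrium is also locally exponentially stable for every nondegenerate plant in the class.

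Since $v_c$ may cancel $\nabla\Phi$, the step (3) does not restrict the controllers considered.

**Problem formulation.** For $\mathcal P$ and $\mathcal M$, find the least order of a universal controller and of an exponentially universal controller of given regularity. Attain these orders with saturated inputs.

## 3 Control design

We first separate the stability argument from the construction. The following notion adapts the dissipation propagation condition of [5].

**Definition 2.** Let $h:\mathbb R^m\to\mathbb R^k$ satisfy $h(0)=0$. A function $W(\gamma,x_c)\ge0$ with locally Lipschitz gradient is a *coupling with profile $h$* if

$$W=0\iff\nabla_{x_c}W=0\iff x_c=h(\gamma), \tag{7}$$

and $W\to\infty$ as $\|x_c\|\to\infty$, uniformly for $\gamma$ in compact sets. The profile *detects the motion* of a plant if $\gamma$ is constant along every solution of $\dot x=F(x)$ along which $h(\gamma)$ is constant.

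No differentiability is required of $h$. Given scalars $k_c,R_c>0$, a coupling defines the controller

$$\dot x_c=-R_c\nabla_{x_c}W,\qquad v=-k_c\nabla_\gamma W. \tag{8}$$

**Proposition 1.** Let the plant satisfy Assumptions 1 and 2, and let $W$ be a coupling whose profile detects its motion. Then, under (3) and (8):

- (i) If $\|\nabla W\|\le L$, then $|u_i+\kappa_i|\le\alpha_i+k_cL$.
- (ii) The equilibrium $(x_*,0)$ is asymptotically stable, with Lyapunov function $S_{d_c}:=S_d+k_cW$. The stability is global if the plant belongs to $\mathcal P$.
- (iii) Suppose that the plant is nondegenerate and that $\nabla W=\nabla\hat W+O(\|(\gamma,x_c)\|^2)$. Here $\hat W$ is a coupling, positively homogeneous of degree two, whose profile detects the motion of the linearized plant. Then the equilibrium is locally exponentially stable.

*Proof.* Item (i) follows from $|\partial\Phi/\partial\gamma_i|\le\alpha_i$.

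To prove (ii), note that $S_{d_c}$ has a strict local minimum at $(x_*,0)$ by (7). Moreover, (4) gives

$$\dot S_{d_c}\le-k_cR_c\|\nabla_{x_c}W\|^2.$$

Thus the equilibrium is stable, and nearby solutions remain in a compact subset of $\Omega\times\mathbb R^k$.

Along a solution in their limit set, $S_{d_c}$ is constant, so $\nabla_{x_c}W=0$. Hence $x_c=h(\gamma)$ is constant and $W=0$. Since zero is the minimum of $W$, also $\nabla_\gamma W=0$. It follows that $\dot x=F(x)$, with $S_d$ and $h(\gamma)$ constant. The profile detects the motion, so $\gamma$ is constant, and Assumption 2 gives $(x,x_c)=(x_*,0)$. For a plant in $\mathcal P$, the function $S_{d_c}$ is radially unbounded, and the argument applies to every solution.

To prove (iii), put $\zeta=(x-x_*,x_c)$. By homogeneity, $\nabla\hat W$ is globally Lipschitz. The closed loop therefore reads $\dot\zeta=X(\zeta)+O(\|\zeta\|^2)$, where $X$ describes the linearized plant under the controller defined by $\hat W$.

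The field $X$ is Lipschitz and positively homogeneous of degree one, and its origin is globally asymptotically stable by (ii). Hence there is $T>0$ such that its time-$T$ flow divides all norms by at least four. By Grönwall's inequality, the true solution differs from this flow by $O(\|\zeta(0)\|^2)$ on $[0,T]$. For small initial conditions, we get $\|\zeta(t)\|\le C\|\zeta(0)\|$ on $[0,T]$ and $\|\zeta(T)\|\le\frac12\|\zeta(0)\|$. Iteration proves the claim. ∎

**Remark 1.** The choice $W=\sum_i\ln\cosh(x_{c_i}-\gamma_i)$ has profile $h(\gamma)=\gamma$ and $\hat W=\frac12\|x_c-\gamma\|^2$. It gives a saturated dirty-derivative filter of the kind used in [1, 6]. This controller is analytic, has order $m$, and is exponentially universal for $\mathcal P$.

To reach order one, we use a scalar profile whose level sets contain no nonconstant $C^1$ curve. Continuous functions with arc-free level sets are known in continuum theory [13]. For our purpose, a lacunary series in the manner of Weierstrass and Darboux suffices. Let $i(l)\in\{1,\dots,m\}$ be congruent to $l$ modulo $m$, and define

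$$\eta_j(\gamma):=\sum_{l=1}^j4^{-l}\sin\left(l!\,\gamma_{i(l)}\right),\qquad \eta_0:=0,\qquad\eta:=\lim_{j\to\infty}\eta_j. \tag{9}$$

Then $\eta(0)=0$ and $|\eta-\eta_j|\le4^{-j}/3$ for all $j\geq0$.

**Lemma 1.** If $\gamma(t)$ and $\eta(\gamma(t))$ are both $C^1$ on an interval, then $\gamma(t)$ is constant.

*Proof.* Otherwise, some $\dot\gamma_i$ is nonzero on a compact subinterval. Reparametrize it so that $\gamma_i(t)=t$, and let $C$ bound $\|\dot\gamma\|$.

For every large $j$ with $i(j)=i$, the subinterval contains two points at distance $\pi/j!$ where $\sin(j!t)$ equals $1$ and $-1$. Between them, the $j$-th term of the series changes by $2\cdot4^{-j}$, while the later terms together change by at most $\frac23\,4^{-j}$. With $b_l:=4^{-l}l!$, the corresponding difference quotient of $\eta(\gamma(t))$ has modulus at least

$$\frac{4}{3\pi}b_j-C\sum_{l<j}b_l.$$

Since $b_l/b_{l-1}\to\infty$, we have $b_j\to\infty$ and $\sum_{l<j}b_l=o(b_j)$. The quotients are thus unbounded, a contradiction. ∎

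Every closed set is the zero set of a smooth function [14], so a rough profile need not lead to a rough controller. We need an explicit version of this fact that also gives (7).

Fix a smooth even function $\sigma$ with $\sigma=0$ on $[0,1]$, $\sigma'>0$ on $(1,9)$, and $\sigma=1$ on $[9,\infty)$. Put $B_j:=4^jj!$ and, for $s\in\mathbb R$,

$$W_0(\gamma,s):=s^2\sigma(s/2)+\sum_{j=0}^\infty B_j^{-j}\sigma(z_j),\qquad z_j:=4^j\left(s-1-\eta_j(\gamma)\right). \tag{10}$$

For $x_c\in\mathbb R$, define

$$W_1(\gamma,x_c):=W_0(\gamma,x_c+1),\qquad W_2(\gamma,x_c):=\|\gamma\|^2\,W_0\left(\frac{\gamma}{\|\gamma\|},\frac{x_c}{\|\gamma\|}\right), \tag{11}$$

with $W_2(0,x_c):=x_c^2$. The next proposition is the main constructive result.

**Proposition 2.** Consider the first-order controller (8) with $W=\ln(1+W_1)$ or $W=\ln(1+W_2)$, and any $k_c,R_c>0$. Then:

- (i) The first controller is smooth. The second is locally Lipschitz, and smooth outside the origin. In both cases $|u_i+\kappa_i|\le\alpha_i+k_cL$, with $L$ independent of the plant and of the gains.
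- (ii) Both controllers make $(x_*,0)$ asymptotically stable for every plant satisfying Assumptions 1 and 2. Both are universal for $\mathcal P$.
- (iii) The second controller gives local exponential stability for every such plant that is nondegenerate. In particular, it is exponentially universal for $\mathcal P$.

*Proof.* To prove (i), note that the partial derivatives of $z_j$ of order $r\ge1$ are bounded by $B_j^r$. Those of $\sigma(z_j)$ are therefore bounded by $C_rB_j^r$, with $C_r$ independent of $j$. Since $\sum_jB_j^{r-j}<\infty$, the series in (10) is smooth, with bounded derivatives of every order.

For $|s|\ge18$, we have $W_0=s^2+c_0$, where $c_0:=\sum_jB_j^{-j}$. Thus $W_1$ is smooth, with bounded Hessian. Moreover, $W_2=x_c^2+c_0\|\gamma\|^2$ whenever $|x_c|\ge18\|\gamma\|$, so $W_2$ is smooth outside the origin. Being positively homogeneous of degree two, it too has a globally Lipschitz gradient.

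A nonnegative function with an $L_0$-Lipschitz gradient satisfies $\|\nabla W_i\|^2\le2L_0W_i$. Hence $\nabla W=\nabla W_i/(1+W_i)$ is bounded.

To prove (ii), put $e:=s-1-\eta(\gamma)$, so that $|z_j-4^je|\le1/3$. If $e=0$, every term in (10) vanishes. We claim that

$$e\,\frac{\partial W_0}{\partial s}>0\quad\text{whenever }e\neq0.$$

If $e>0$, then $z_j>-1/3$ and $s>2/3$, so every term has a nonnegative derivative in $s$. If $e<0$, then $z_j<1/3$ and $s<4/3$, so every term has a nonpositive derivative. It remains to find one term with a nonzero derivative.

- If $0<|e|\le8$, choose $j\ge0$ with $2<4^j|e|\le8$. Then $1<|z_j|<9$, so $\sigma'(z_j)\ne0$.
- If $|e|>8$, then $|s|>2$, and the first term of (10) has a nonzero derivative.

This proves the claim. Consequently, $W_1$ and $W_2$, and also $\ln(1+W_1)$ and $\ln(1+W_2)$, are couplings with respective profiles

$$h_1(\gamma)=\eta(\gamma),\qquad h_2(\gamma)=\|\gamma\|\left(1+\eta(\gamma/\|\gamma\|)\right),\quad h_2(0)=0.$$

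By Lemma 1, $h_1$ detects the motion of every plant. Now suppose that $h_2(\gamma(t))\equiv\xi$ on a $C^1$ curve. If $\xi=0$, then $\gamma\equiv0$, because $h_2\ge\frac23\|\gamma\|$. Otherwise, $\gamma$ never vanishes and $\eta(\gamma/\|\gamma\|)=\xi/\|\gamma\|-1$ is $C^1$. Lemma 1 shows that $\gamma/\|\gamma\|$ is constant, and then so is $\|\gamma\|$. Thus $h_2$ also detects the motion of every plant, and Proposition 1(ii) applies.

Item (iii) follows from Proposition 1(iii) with $\hat W=W_2$. ∎

## 4 On the role of the regularity

Proposition 2 offers either smoothness or exponential stability, and neither of its controllers is analytic. We now show that these restrictions are unavoidable below order $m$. The controllers in this section are arbitrary systems (6). For plants in $\mathcal M$, we write $u_c:=v_c-\nabla\Phi$ for the total input.

**Proposition 3.**

- (i) No controller of order zero asymptotically stabilizes a plant in $\mathcal M$.
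- (ii) A $C^1$ controller that locally exponentially stabilizes (5) for every constant $M>0$ has order $k\ge m$.

*Proof.* Under a static feedback $u_c(q)$, the flow of (5) preserves volume. This proves (i).

To prove (ii), write the linearized closed loop as

$$\dot q=M^{-1}p,\qquad\dot p=Dq+Cx_c,\qquad\dot x_c=Bq+Ax_c.$$

Its matrix $\mathcal A(M)$ is Hurwitz for every $M>0$, and

$$\operatorname{tr}\mathcal A=\operatorname{tr}A,\qquad\operatorname{tr}\mathcal A^2=2\operatorname{tr}(M^{-1}D)+\operatorname{tr}A^2,\qquad\det\mathcal A(M)=\frac{\det\mathcal A(I)}{\det M}.$$

Suppose that $a^\top Da\ge0$ for a unit vector $a$, and take $M^{-1}=I+\mu aa^\top$ with $\mu\ge0$. The eigenvalues $\lambda_i$ of $\mathcal A(M)$ have negative real parts, so

$$\sum_i|\lambda_i|^2=2\sum_i(\operatorname{Re}\lambda_i)^2-\operatorname{tr}\mathcal A(M)^2\le2(\operatorname{tr}A)^2-\operatorname{tr}\mathcal A(I)^2.$$

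They are thus bounded as $\mu\to\infty$, whereas their product $(1+\mu)\det\mathcal A(I)$ is not. Hence $a^\top Da<0$ for every unit vector $a$.

If $k<m$, choose a unit vector $a\in\ker B$ and put $d=-Da$. The matrix $M=I-aa^\top+dd^\top/(d^\top a)$ is positive definite and satisfies $Ma=d$. Then $q=a\cos t$, $x_c=0$ solves the linearized closed loop, a contradiction. ∎

The remaining lower bounds depend only on the set where the controller state is at rest.

**Definition 3.** A controller is *tame* if $Z:=\{(\gamma,x_c):f_c(\gamma,x_c)=0\}$ is a countable union of smooth submanifolds, on each of which $v_c$ is smooth.

Every semianalytic set is a locally finite union of analytic submanifolds [15]. Hence analytic controllers are tame. So are controllers given by finitely many analytic formulas on regions defined by analytic inequalities, which allows for hard saturations and dead zones.

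**Lemma 2.** Let a tame controller of order $k<m$ asymptotically stabilize (5) with $M=I$. Then there are $\xi\in\mathbb R^k$ and a submanifold $\Sigma\subset\mathbb R^m$ of dimension $m-k$ such that $\Sigma\times\{\xi\}\subset Z$ and $v_c(\cdot,\xi)$ is smooth on $\Sigma$. If the controller is analytic, $\Sigma$ can be taken analytic.

*Proof.* A locally Lipschitz vector field maps each neighborhood of an asymptotically stable equilibrium onto a neighborhood of zero [16, 17]. Applied to the field $(p,u_c,f_c)$, this shows that $u_c(Z)$ has nonempty interior in $\mathbb R^m$.

Smooth images of manifolds of dimension less than $m$ have measure zero in $\mathbb R^m$. Thus one of the submanifolds forming $Z$ has dimension at least $m$. Choose a point on it where the projection onto $x_c$ has maximal rank. By the constant rank theorem, the fiber through this point is locally a submanifold of dimension at least $m-k$. Take $\Sigma$ inside this fiber. ∎

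**Proposition 4.** A tame controller that is universal for $\mathcal P$ has order $k\ge m$.

*Proof.* Let $\varphi:\mathbb R^2\to\mathbb R^m$ be smooth, with $\varphi(0)=0$, and nonconstant on every circle centered at the origin. Let $J$ be the rotation of the plane by $\pi/2$. Consider the shaped plant with state $x=(w,\zeta)\in\mathbb R^2\times\mathbb R^m$ given by

$$\dot w=J\left(w-\nabla\varphi(w)v\right),\qquad\dot\zeta=-\zeta+v,\qquad\gamma=\zeta+\varphi(w). \tag{12}$$

With $S_d=\frac12\|x\|^2$, we have $\dot S_d=v^\top\dot\gamma-\|\zeta-v\|^2$. If $v=0$ and $S_d$ is constant, then $\zeta=0$ and $w$ rotates about the origin. A constant $\gamma$ then forces $w=0$. Hence (12) belongs to $\mathcal P$.

We first show that $v_c$ vanishes on $Z$. Suppose that $(\gamma_0,\xi)\in Z$ and $b:=v_c(\gamma_0,\xi)\ne0$. Choose $a_1,a_2\in\mathbb R^m$ such that

$$a_1+a_2=\gamma_0-b,\qquad(a_1+2a_2)^\top b=1,$$

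and take $\varphi(w)=a_1w_1+a_2w_1^2$. Then $w=(1,0)$, $\zeta=b$, $x_c=\xi$ is a second closed-loop equilibrium, contrary to universality.

Now suppose that $k<m$. Take $\Sigma$ and $\xi$ from Lemma 2, a smooth injective curve $c:\mathbb R\to\Sigma$, and

$$\varphi(w)=c(w_1)+(\|w\|^2-1)\,c(0).$$

On the set $\|w\|=1$, $\zeta=0$, $x_c=\xi$, we have $\gamma\in\Sigma$, so $f_c=0$ and $v_c=0$. This set is a periodic orbit, again contrary to universality. ∎

## 5 Particular cases

### 5.1 Fully actuated mechanical systems

In $\mathcal M$, only the inertia can be varied to defeat a controller. This is enough when the manifold of Lemma 2 has dimension at least two.

**Proposition 5.** Let a tame controller of order $k\le m-2$ asymptotically stabilize (5) with $M=I$, and let $0<\varepsilon<1$. There is a smooth inertia matrix, with $\|M(q)-I\|\le\varepsilon$ for all $q$, for which the closed loop has a nonconstant periodic solution. If the controller is analytic, $M$ can be taken analytic.

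*Proof.* We find a loop in $\Sigma$ along which the controller does no net work, and then choose $M$ so that this loop is a trajectory.

*Step 1: the loop.* Take a two-dimensional coordinate disc in $\Sigma$. On it, let $\omega=u_c(q,\xi)^\top dq$ and $d\omega=\rho\,ds_1\wedge ds_2$. For small $\delta>0$ and $|\lambda|\le1$, consider the figure-eight curves

$$(s_1,s_2)=\delta\left(\sin t,\ (2\sin t+\lambda)\cos t\right).$$

Each is immersed and has exactly one double point, at $\sin t=-\lambda/2$, where its two tangents are independent.

If $\rho\equiv0$, then $\oint\omega=0$ on all these curves. Otherwise, center the coordinates at a point where $\rho\ne0$. Taylor expansion gives

$$\oint\omega=-\pi\lambda\delta^2\rho(0)+O(\delta^3).$$

For small $\delta$, this changes sign between $\lambda=-1$ and $\lambda=1$. In either case, one of the curves has $\oint\omega=0$.

Parametrize that curve by arc length as $c(s)\in\mathbb R^m$, and define

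$$b(s):=u_c(c(s),\xi),\qquad T(s):=T_0+\int_0^sb^\top c',\qquad r:=2c''+\frac{T'c'-b}{T}.$$

The function $T$ is periodic, and it is positive for large $T_0$. Also, $r^\top c'=0$.

*Step 2: interpolation.* We seek a symmetric matrix function $N(q)$ such that, for all $s$,

$$N(c(s))\,c'(s)=0,\qquad\nabla_q\left(a^\top N(q)a\right)\Big|_{q=c(s),\ a=c'(s)}=r(s). \tag{13}$$

Near any of its points, the curve has one or two branches. Since $r^\top c'=0$, straightening branch $i$ gives a function $\phi_i$ that vanishes on it and has gradient $r$ along it. Since the tangents are independent, there are vector fields $\chi_i$ with $\chi_i^\top c'=1$ on branch $i$ and $\chi_i^\top c'=0$ on the other branch, if there is one. Then $N=\sum_i\phi_i\chi_i\chi_i^\top$ solves (13) locally. Away from the curve, take $N=0$.

On matrices satisfying the first equation of (13), the left side of the second is linear with respect to multiplication by functions. A partition of unity therefore gives a smooth global solution.

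In the analytic case, the local solutions are analytic, and we glue them as follows. Let $\mathcal G$ be the direct image under $c$ of the sheaf of $\mathbb R^m$-valued analytic functions on the circle. It is coherent, being locally a finite direct sum of structure sheaves of nonsingular curves. The kernel $\mathcal N$ of the morphism $N\mapsto N(c)c'$ is then coherent. So is the kernel of the morphism $\mathcal N\to\mathcal G$ given by the second expression in (13). Every coherent analytic sheaf on $\mathbb R^m$ has vanishing first cohomology [18]. Hence $r$, which is locally in the image, is the image of a global analytic $N$.

*Step 3: the inertia.* Put

$$M:=I+N\left(I+\varepsilon^{-2}N^2\right)^{-1}.$$

This matrix is symmetric and $\|M-I\|\le\varepsilon/2$. Moreover, $M-I=N+NRN$ for a smooth matrix $R$, so $M-I$ also satisfies (13).

Let $\dot s=\sqrt{2T(s)}$ and $q(t)=c(s(t))$. Then $M\dot q=\dot q$, and

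$$\frac{d}{dt}(M\dot q)-\tfrac12\nabla_q(\dot q^\top M\dot q)=2Tc''+T'c'-Tr=b.$$

This is the Lagrangian form of (5) with $u=u_c(q,\xi)$. Since $f_c(q(t),\xi)=0$, we obtain a periodic closed-loop solution with $x_c\equiv\xi$. ∎

One state can still be saved, because an analytic curve may have cusps, and a mechanical system cannot cross a cusp at nonzero speed. For $x_c\in\mathbb R^{m-1}$, put $\varrho^2:=q_1^2+q_2^2$ and $z:=2\varrho^2-x_{c_1}$, and define the polynomial

$$Q:=7\varrho^8+z^4-4\varrho^4q_1^2z+\sum_{i=3}^m\left[q_i^2+(q_i-x_{c_{i-1}})^2\right]. \tag{14}$$

**Proposition 6.** Let $U:=\ln(1+Q)$ and $k_c,R_c>0$. Consider the controller of order $m-1$ with total input

$$u=-k_c\nabla_qU,\qquad\dot x_c=-R_c\nabla_{x_c}U. \tag{15}$$

Then:

- (i) The controller is analytic, and $\|u\|\le k_cL$ for a constant $L$ depending only on $m$.
- (ii) The controller is universal for $\mathcal M$.

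*Proof.* To prove (i), let $\tau:=|q_1/\varrho|^{2/3}\in[0,1]$ for $\varrho>0$, and $\tau:=0$ for $\varrho=0$. As a function of $z$, the sum of the first three terms of (14) has the single critical point $z=\varrho^2\tau$. There it attains its minimum $\varrho^8(7-3\tau^4)$. Hence $Q$ is positive definite.

Assign weight $1$ to $q_1,q_2$, weight $2$ to $x_{c_1}$, and weight $4$ to the other variables. Then $Q$ is weighted homogeneous of degree $8$, and thus radially unbounded. Its partial derivatives have lower weighted degree, so they are bounded by a multiple of $1+Q$. Therefore $\nabla U$ is bounded.

To prove (ii), use the positive definite and radially unbounded function $H_d=\frac12p^\top M^{-1}p+k_cU$, which satisfies

$$\dot H_d=-k_cR_c\|\nabla_{x_c}U\|^2.$$

Let $\Lambda$ be the compact limit set of a solution. Along solutions in $\Lambda$, both $H_d$ and $x_c$ are constant, and

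$$x_{c_1}=\varrho^2(2-\tau),\qquad q_i=x_{c_{i-1}}\quad(i\ge3).$$

Choose such a solution whose kinetic energy at $t=0$ is maximal over $\Lambda$, and suppose that this maximum is positive. Then $(\dot q_1(0),\dot q_2(0))\neq0$. It follows that $x_{c_1}>0$, since otherwise $\varrho\equiv0$. Thus $\varrho$ never vanishes, and $\tau=2-x_{c_1}/\varrho^2$ is smooth in $t$. Along this solution,

$$Q=x_{c_1}^4\,\frac{7-3\tau^4}{(2-\tau)^4}+\text{const},\qquad\frac{dQ}{d\tau}=x_{c_1}^4\,\frac{28-24\tau^3}{(2-\tau)^5}>0.$$

The kinetic energy is maximal at $t=0$, so $Q$ and $\tau$ are minimal there. Hence $\dot\tau(0)=\dot\varrho(0)=0$, and the polar angle $\vartheta$ of $(q_1,q_2)$ satisfies $\dot\vartheta(0)\ne0$.

Consequently, $\vartheta(0)$ is a local minimum of $|\cos\vartheta|^{2/3}$, which means that $\cos\vartheta(0)=0$. But then $\tau(t)\sim|\dot\vartheta(0)t|^{2/3}$, contradicting the smoothness of $\tau$.

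Therefore $p=0$ on $\Lambda$, and invariance gives $\nabla Q=0$ there. Euler's identity for weighted homogeneous functions yields $Q=0$, so $\Lambda=\{0\}$. ∎

**Proposition 7.** For every $m\ge2$, the least orders of universal and exponentially universal controllers are those of Table 1. Each is attained with saturated inputs.

*Proof.* Since $\mathcal M\subset\mathcal P$, upper bounds pass from $\mathcal P$ to $\mathcal M$, and lower bounds pass from $\mathcal M$ to $\mathcal P$. The entries $1$ follow from Propositions 2 and 3(i). The entries $m$ follow from Remark 1 and Propositions 3(ii) and 4. The entry $m-1$ follows from Propositions 5 and 6. ∎

### 5.2 Rigid robotic arms

Proposition 5 draws on an infinite-dimensional family of inertia matrices. In a rigid serial arm with $m$ revolute or prismatic joints, the entries of $M$ are polynomials in $q_i$, $\sin q_i$, and $\cos q_i$, of degree bounded in terms of $m$. Hence a single finite-dimensional space contains the inertia matrices of all such arms, for all masses, geometries, and set points. This makes an elementary profile sufficient.

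Let $\mathcal L$ be a $d$-dimensional linear space of smooth symmetric matrix functions. Put $\nu:=2m+d+1$ and, for $\theta\in\mathbb R^{m\times\nu}$,

$$h_\theta(q):=\sum_{i=1}^m\sum_{j=1}^\nu\theta_{ij}\tanh^j(q_i),\qquad W:=\ln\cosh\left(x_c-h_\theta(q)\right). \tag{16}$$

This is an analytic coupling with bounded gradient. Write $K_i:=\alpha_i\beta_i$ and $K:=\operatorname{diag}\{K_i\}$.

**Proposition 8.** For almost every $\theta$, the first-order controller (8), (16) has the following properties.

- (i) It is universal for the plants in $\mathcal M$ with $M\in\mathcal L$.
- (ii) For such a plant, the origin is locally exponentially stable if $\sum_i\theta_{i1}a_i\ne0$ for every eigenvector $a$ of $M^{-1}(0)K$.
- (iii) Let $\bar c\ge1$ and $\delta:=\bar c^{-3/2}/8$. Suppose that $K_{i+1}\le\delta^2K_i$ for $i<m$, and that $\delta^i\le\theta_{i1}\le2\delta^i$ for all $i$. Then the condition in (ii) holds whenever $M(0)$ has condition number at most $\bar c$.

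*Proof.* To prove (i), we count dimensions as in [11, 12]. Let $\mathcal U\subset\mathbb R^{2m}\times\mathcal L$ be the open set of triples $(q,p,M)$ with $M(q)>0$ and $p\ne0$. The first $\nu$ time derivatives of $h_\theta(q)$ along $\dot x=F(x)$ form a vector $E(q,p,M)\theta$, where the linear map $E$ depends smoothly on its arguments.

At each point of $\mathcal U$, some $\dot q_i(0)$ is nonzero. For $j=1,\dots,\nu$, the function $(\tanh q_i(t)-\tanh q_i(0))^j$ then vanishes at $t=0$ to order exactly $j$. Up to a constant, it is of the form $h_\theta(q(t))$. Hence $E$ has rank $\nu$.

The equation $E\theta=0$ thus defines a submanifold of $\mathcal U\times\mathbb R^{m\nu}$ of dimension $2m+d+m\nu-\nu=m\nu-1$. Its projection onto $\theta$ has measure zero. For every other $\theta$, a constant $h_\theta(q(t))$ forces $p\equiv0$, and Proposition 1(ii) applies.

To prove (ii), take $\hat W=\frac12(x_c-\sum_i\theta_{i1}q_i)^2$. A solution of $M(0)\ddot q=-Kq$ is a sum of sinusoids of distinct positive frequencies, with coefficients in the corresponding eigenspaces. If $\sum_i\theta_{i1}q_i$ is constant, the hypothesis forces every coefficient to vanish. Proposition 1(iii) applies.

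To prove (iii), rescale $M(0)$ to a matrix $M_0$ with $I\le M_0\le\bar cI$, and let $Ka=\lambda M_0a$ with $\|a\|=1$. The Courant–Fischer theorem gives $K_j/\bar c\le\lambda\le K_j$ for some $j$. From $a_i=\lambda(M_0a)_i/K_i$ and the spacing of the $K_i$, we get

$$|a_i|\le\bar c\,\delta^{2(j-i)}\quad(i<j),\qquad\sum_{i<j}K_ia_i^2\le\bar c^2\delta^2K_j,\qquad\sum_{i>j}K_ia_i^2\le\delta^2K_j.$$

Since $a^\top Ka\ge K_j/\bar c$, it follows that $a_j^2\ge1/\bar c-2\bar c^2\delta^2=31/(32\bar c)$. Therefore,

$$\delta^{-j}\Big|\sum_i\theta_{i1}a_i\Big|\ge|a_j|-\frac{2(\bar c+1)\delta}{1-\delta}\ge\left(\sqrt{\tfrac{31}{32}}-\tfrac47\right)\bar c^{-1/2}>0.\qquad∎$$

## 6 Example

We apply Proposition 8 to the model of the three-joint Philips Experimental Robot Arm in [1, Section 6.3], which is regulated there with three filter states. Angles are measured from the set point $(-1.81,\pi/2,0.78)$, where the inertia is

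$$M(0)=\operatorname{diag}\{0.10991,\ 0.10451,\ 0.00211\}.$$

We keep the values $\alpha=(17,3,3.3)$ and $\beta=(80,100,80)$ of that reference, so $K=\operatorname{diag}\{1360,300,264\}$. The eigenvalues of $M^{-1}(0)K$ are approximately $1.24\times10^4$, $2.87\times10^3$, and $1.25\times10^5$. They are distinct, and the eigenvectors lie on the coordinate axes.

Take $\mathcal L=\operatorname{span}\{M\}$, so that $\nu=8$. For almost every $\theta$, all $\theta_{i1}$ are nonzero, and Proposition 8(i)–(ii) gives global asymptotic and local exponential stability with one filter state.

The motor limits can also be respected. Choose $k_c$ with $k_c\sum_jj|\theta_{ij}|\le0.015$ for each $i$, so that $|v_i|\le0.015$. Gravity compensation acts only on the second joint and is bounded by $1.5696$. The total torques thus satisfy

$$|u_1|\le17.015,\qquad|u_2\pm u_3|\le7.8996,$$

within the limits $17.1007$ and $7.901$ given in [1]. These conclusions concern the model; no simulation or experiment is reported.

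## 7 Concluding remarks and future work

Under Assumptions 1 and 2, one saturated, plant-independent state can replace the measurement of the whole passive output. The least order of a universal controller depends on its regularity, and Table 1 gives it exactly. For gravity-compensated rigid serial arms, an elementary first-order controller is enough.

The controllers of Proposition 2 are defined by infinite series, and we give no convergence rate that is uniform over the plants. It remains to determine the best decay rate attainable with $k<m$ states when the inertia is known within given bounds, and the effect of truncating the series.
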